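# Sharp Particle Errors in Stochastic Control Methods for Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic control method for minimizing a functional $G$ on Wasserstein space replaces a mean-field control problem with control cost $\varepsilon$ by its $N$-particle version. The two values are known to differ by $O(1/N)$, uniformly in $\varepsilon$, when $G$ is coercive and satisfies an averaged convexity condition. We determine what remains true for smooth displacement convex functionals with normalized second derivatives.

Over arbitrary initial configurations, the worst-case error has exact order $\varepsilon\ln(1+1/(N\varepsilon^2))$. A single functional attains this order for all $N$ and all $\varepsilon\le1$, so the best rate uniform in $\varepsilon$ is $N^{-1/2}$. When all particles start at one point, the worst-case coefficient of $1/N$ in the limit $N\to\infty$ has critical dimension six. It is bounded in $\varepsilon$ for $d\le5$ and equals $\varepsilon^{-(d-6)/(d+2)+o(1)}$ for $d\ge7$. Finally, for smooth $G$ bounded below, we give a necessary and sufficient condition for $\varepsilon$-uniform second-derivative estimates for the master equation. For interaction energies, this condition is exactly displacement convexity.

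## 1 Introduction

We study the particle approximation in the method of Qiu [19] for the problem
$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}G(\mu).$$
The method regularizes this problem by a parameter $\varepsilon\in(0,1]$, which must be small, and then uses $N$ particles. We ask how the particle error depends on $\varepsilon$.

### 1.1 The master equation and the particle error

The regularized value function is
$$\mathcal V_\varepsilon(t,\mu)=\inf_\theta\Big\{G(\mathcal L(X_1))+\frac\varepsilon2\mathbb E\int_t^1|\theta_r|^2dr\Big\},\qquad X_1=\xi+\int_t^1\theta_r\,dr+W_1-W_t .$$
Here $\xi\sim\mu$ is $\mathcal F_t$-measurable, $\theta$ is adapted, and $\mathcal F_0$ is rich enough to allow randomization. The associated master equation is
$$\partial_t\mathcal V_\varepsilon-\frac1{2\varepsilon}\int|\partial_\mu\mathcal V_\varepsilon|^2d\mu+\frac12\int\operatorname{div}_x\partial_\mu\mathcal V_\varepsilon\,d\mu=0,\qquad\mathcal V_\varepsilon(1,\cdot)=G.\tag{1.1}$$
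A solution is *classical* if its derivatives $\partial_t$, $\partial_\mu$, $\partial_x\partial_\mu$, $\partial^2_{\mu\mu}$ are continuous and the last two are bounded. A classical solution equals the value function [19, Lemma 3.1].

Write $\mu^N_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$, and let $\mathbf Z$ be standard Gaussian in $\mathbb R^{Nd}$. The $N$-particle value and the *particle error* are
$$v^N_\varepsilon(t,\mathbf x)=-\varepsilon\ln\mathbb E\exp\Big(-\frac N\varepsilon G\big(\mu^N_{\mathbf x+\sqrt{1-t}\,\mathbf Z}\big)\Big),\qquad e^N_\varepsilon(t,\mathbf x)=\mathcal V_\varepsilon(t,\mu^N_{\mathbf x})-\frac1Nv^N_\varepsilon(t,\mathbf x).$$
When (1.1) has a classical solution, [19, Theorem 3.3] gives
$$|e^N_\varepsilon|\le\frac{L_\varepsilon}{2N},\qquad L_\varepsilon=\sup_{t,\mu}\Big|\int\operatorname{Tr}\partial^2_{\mu\mu}\mathcal V_\varepsilon(t,\mu)(y,y)\,\mu(dy)\Big|.\tag{1.2}$$

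Put $A_\mu(x)=\partial_x\partial_\mu G(\mu)(x)$ and $B_\mu(x,y)=\partial^2_{\mu\mu}G(\mu)(x,y)=B_\mu(y,x)^\top$. Throughout, $|\cdot|$ is the operator norm on matrices, and a tilde denotes an independent copy.

**Assumption 1.1.** The functional $G$ has continuous Lions and spatial derivatives of all orders, those of total order at least two are bounded, and $|A|\le1$, $|B|\le1$.

The bound $1$ is a normalization, obtained by dividing $G$ and $\varepsilon$ by the same constant. No constant in our upper bounds for Theorems 1.1 and 1.2 depends on the higher derivatives.

For square-integrable $X\sim\mu$ and $\zeta$, the second derivative of $r\mapsto G(\mathcal L(X+r\zeta))$ at $0$ is
$$Q_X(\zeta)=\mathbb E\big\langle\zeta,\;A_\mu(X)\zeta+\tilde{\mathbb E}[B_\mu(X,\tilde X)\tilde\zeta]\big\rangle.\tag{1.3}$$
We call $G$ *displacement convex* if $Q_X\ge0$ for all $X$; this implies $A\ge0$. Let $\mathscr G_d$ be the set of displacement convex functionals satisfying Assumption 1.1.

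Proposition 3.2 of [19] shows that $L_\varepsilon$ is bounded in $\varepsilon$ under two hypotheses:

- *coercivity*: $A\ge\kappa I$ for some $\kappa>0$;
- *averaged convexity*: (1.3) is nonnegative when its first factor $\zeta$ is replaced by $1_{\zeta\ne0}\,\zeta/|\zeta|$.

### 1.2 Main result for arbitrary initial configurations

**Theorem 1.1.** *Let $d\ge1$.*

*(i) For all $G\in\mathscr G_d$, $N\ge1$ and $\varepsilon\in(0,1]$, we have $L_\varepsilon\le d(1+1/\varepsilon)$ and*
$$\sup_{t,\mathbf x}|e^N_\varepsilon(t,\mathbf x)|\le\frac{5d}2\,\varepsilon\ln\Big(1+\frac1{N\varepsilon^2}\Big).$$

*(ii) There is one $G_*\in\mathscr G_d$, attaining its minimum, such that for all $N\ge1$ and $\varepsilon\in(0,1]$,*
$$\sup_{\mathbf x}e^N_\varepsilon(0,\mathbf x)\ge\frac1{256}\,\varepsilon\ln\Big(1+\frac1{N\varepsilon^2}\Big).$$
*In particular, $L_\varepsilon\ge1/(128\varepsilon)$ for $G_*$.*

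Thus displacement convexity alone gives the uniform rate $N^{-1/2}$ and no better. The worst case is $\varepsilon\asymp N^{-1/2}$.

### 1.3 Main result for a common starting point

The configurations in Theorem 1.1(ii) are widely spread. The main convergence theorem of [19] starts instead from $\mathbf x^0=(x_0,\dots,x_0)$. In that setting the answer depends on the dimension.

**Theorem 1.2.** *For $G\in\mathscr G_d$ and $\varepsilon\in(0,1]$, the limit $\mathcal E_\varepsilon(G)=\lim_{N\to\infty}Ne^N_\varepsilon(0,\mathbf x^0)$ exists. Let $\mathcal E^*_d(\varepsilon)=\sup_{G\in\mathscr G_d}|\mathcal E_\varepsilon(G)|$.*

*(i) If $d\le5$, then $\mathcal E_d^*$ is bounded on $(0,1]$.*

*(ii) If $d\ge6$, then $\mathcal E_d^*(\varepsilon)\le C_{d,\beta}\,\varepsilon^{-\frac{d-6}{d+2}-\beta}$ for every $\beta>0$.*

*(iii) If $d\ge7$, then $\mathcal E_d^*(\varepsilon)\ge c_d\,\varepsilon^{-\frac{d-6}{d+2}}$ for all small $\varepsilon$, with $c_d>0$.*

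The functional used in (iii) depends on $\varepsilon$, and its derivatives of order three and higher are not controlled uniformly in $\varepsilon$.

### 1.4 Main result on $\varepsilon$-uniform estimates

**Theorem 1.3.** *Let $G$ satisfy Assumption 1.1 and be bounded below. The following are equivalent.*

*(i) Equation (1.1) has a classical solution for every $\varepsilon\in(0,1]$, and $\partial_x\partial_\mu\mathcal V_\varepsilon$ and $\partial^2_{\mu\mu}\mathcal V_\varepsilon$ are bounded uniformly in $\varepsilon$.*

*(ii) $G$ is displacement convex, and there is $\Lambda<\infty$ such that for all $\mu$, all square-integrable $X\sim\mu$ and $\zeta$, and all $y,v\in\mathbb R^d$,*
$$\big(\mathbb E\langle v,B_\mu(y,X)\zeta\rangle\big)^2\le\Lambda\Big(|v|^2Q_X(\zeta)+\langle v,A_\mu(y)v\rangle\,\mathbb E|\zeta|^2\Big).\tag{D}$$

*Under (ii), $|\partial_x\partial_\mu\mathcal V_\varepsilon|\le1$ and $|\partial^2_{\mu\mu}\mathcal V_\varepsilon|\le1+\Lambda$.*

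Proposition 2.3 shows that, for displacement convex $G$, either one of the two hypotheses of [19] implies (D). It also shows that (D) is automatic for displacement convex interaction energies. By Theorem 1.1(ii), it is not automatic in general.

### 1.5 Literature, contributions, and organization of the paper

**Literature.** The rate $1/N$ for smooth solutions of the master equation is due to Germain, Pham and Warin [13]. Classical solvability under convexity is treated in [6, 7, 12]. Optimal rates in $N$ for rougher data and a fixed control cost are studied in [9, 18].

Besides [19], the closest results are those of Lacker, Mukherjee and Yeung [16] and of Jackson and Lacker [14]. In our scaling they give $e^N_\varepsilon=O(1/(N\varepsilon))$ under displacement convexity. The upper bound in Theorem 1.1 therefore improves on them only when $\varepsilon\ll N^{-1/2}$. We know of no earlier matching lower bound. The constant $L_\varepsilon$ reappears in the Hilbert-space extension [8], which gives a sufficient condition for its boundedness.

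The determinant formula for $\mathcal E_\varepsilon(G)$ is a Laplace asymptotic of the kind found by Bolthausen [3] and by Ben Arous and Brunaud [2]; see [10] for singular kernels. Our examples use two known matrices: the sine matrix, which appears in the deterministic spin glass of [17], and the polynomial incidence matrix of DeVore [11].

**Contribution.**

- We find the worst-case particle error over $\mathscr G_d$, up to constants, jointly in $N$ and $\varepsilon$.
- For a common starting point, we find the critical dimension and the growth exponent of the worst-case coefficient of $1/N$.
- We replace the sufficient conditions of [19] by a necessary and sufficient one.

**Organization of the paper.** Section 2 proves Theorem 1.3, Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2. Section 5 concludes. The determinant formula is proved in Appendix A.

## 2 Uniform estimates for the master equation

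### 2.1 A representation of the second Lions derivative

Let $G\in\mathscr G_d$. Fix $t<1$ and $\xi\sim\mu$, and put $s=(1-t)/\varepsilon$. On $\mathbb H=L^2(\Omega,\mathcal F_1;\mathbb R^d)$ define
$$\Gamma\zeta=\frac1\varepsilon\int_t^1\mathbb E[\zeta|\mathcal F_r]\,dr.$$
This operator is self-adjoint, $0\le\Gamma\le s$, and $\Gamma\zeta=s\zeta$ for $\mathcal F_t$-measurable $\zeta$.

The next statement is the standard theory of convex mean-field control, with the forward–backward system written in terms of $\Gamma$. See [5, Theorems 4.5, 4.6, 5.1], [7, Section 5.3] and [6, Vol. II, Chapter 5].

**Proposition 2.1.** *The function $\mathcal V_\varepsilon$ is a classical solution of (1.1). The optimal terminal state $X$, with law $\nu$, and the tagged states $X^x$ are the unique solutions of*
$$X=\xi+W_1-W_t-\Gamma[\partial_\mu G(\nu)(X)],\qquad X^x=x+W_1-W_t-\Gamma[\partial_\mu G(\nu)(X^x)].\tag{2.1}$$
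*Moreover, $X=X^\xi$ and $\partial_\mu\mathcal V_\varepsilon(t,\mu)(x)=\mathbb E\,\partial_\mu G(\nu)(X^x)$. The directional derivatives of $X$ and $X^x$ in $\xi$ and $x$ exist in $\mathbb H$ and solve the linearized equations.*

For a bounded operator $T\ge0$ on $\mathbb H$, put
$$\mathbf S_T=\Gamma^{1/2}(I+\Gamma^{1/2}T\Gamma^{1/2})^{-1}\Gamma^{1/2}.$$
Then
$$0\le\mathbf S_T\le s,\qquad(I+\Gamma T)^{-1}=I-\mathbf S_TT,\qquad(I+\Gamma T)^{-1}\Gamma=\mathbf S_T.\tag{2.2}$$

Let $\mathbf A$ and $\mathbf A^x$ be multiplication by $A_\nu(X)$ and $A_\nu(X^x)$. Let $\mathbf B\zeta=\tilde{\mathbb E}[B_\nu(X,\tilde X)\tilde\zeta]$, $\mathbf H=\mathbf A+\mathbf B\ge0$ and $\mathbf S=\mathbf S_{\mathbf H}$. For $e\in\mathbb R^d$, define
$$J^xe=(I+\Gamma\mathbf A^x)^{-1}e=\partial_xX^xe,\qquad k_{x,e}=\tilde{\mathbb E}\big[B_\nu(X,\tilde X^x)\tilde J^xe\big]\in\mathbb H.$$
Write $\hat A=\partial_x\partial_\mu\mathcal V_\varepsilon(t,\mu)$ and $\hat B=\partial^2_{\mu\mu}\mathcal V_\varepsilon(t,\mu)$.

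**Lemma 2.2.** *Let $e,e'$ be unit vectors.*

*(a) $|J^xe|\le1$ a.s., $\ \mathbb E\langle J^xe,\mathbf A^xJ^xe\rangle\le1/s$, and $0\le\hat A\le\min(1,1/s)$.*

*(b) For $x\in\mathbb R^d$ and $y\in\operatorname{supp}\mu$,*
$$\langle e,\hat B(x,y)e'\rangle=\mathbb E\tilde{\mathbb E}\langle J^xe,B_\nu(X^x,\tilde X^y)\tilde J^ye'\rangle-\langle k_{x,e},\mathbf Sk_{y,e'}\rangle_{\mathbb H}.\tag{2.3}$$

*(c) $|\hat B|\le1+s$. If $\mu$ is supported on at most $N$ points, then $\big|\int\operatorname{Tr}\hat B(y,y)\,\mu(dy)\big|\le Nd/s$.*

*Proof.* Suppose that $(I+\Gamma T)Z=\eta$, with $T\ge0$ and $\eta$ measurable with respect to $\mathcal F_t$. Put $P=\mathbb E[TZ|\mathcal F_t]$. Then
$$\langle\eta,P\rangle=\langle Z,TZ\rangle+\langle TZ,\Gamma TZ\rangle\ge\langle Z,TZ\rangle+s\|P\|^2.$$
Hence $\|P\|\le\|\eta\|/s$, and
$$0\le\langle Z,TZ\rangle\le\langle\eta,P\rangle\le\|\eta\|^2/s.\tag{2.4}$$

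(a) We argue as in [19, Appendix A]. Put $P_r=\mathbb E[\mathbf A^xJ^xe|\mathcal F_r]$ and $J_r=e-\varepsilon^{-1}\int_t^rP_u\,du$. Then
$$\langle J_r,P_r\rangle=\mathbb E\Big[\langle J_1,\mathbf A^xJ_1\rangle+\frac1\varepsilon\int_r^1|P_u|^2du\,\Big|\,\mathcal F_r\Big]\ge0,$$
so $|J_r|$ is nonincreasing. The other claims follow from $\hat A(x)e=\mathbb E[\mathbf A^xJ^xe]$ and (2.4).

(b) Perturb $\xi$ in the direction $\eta(\xi)$, where $\eta\in L^2(\mu;\mathbb R^d)$. The linearized equations are
$$(I+\Gamma\mathbf H)\dot X=\eta(\xi),\qquad(I+\Gamma\mathbf A^x)\dot X^x=-\Gamma b,\qquad b=\tilde{\mathbb E}[B_\nu(X^x,\tilde X)\tilde{\dot X}].$$
The derivative of $\langle e,\partial_\mu\mathcal V_\varepsilon(t,\mu)(x)\rangle$ is therefore
$$\langle e,\mathbf A^x\dot X^x+b\rangle=\langle e,(I+\mathbf A^x\Gamma)^{-1}b\rangle=\langle J^xe,b\rangle=\langle k_{x,e},\dot X\rangle.$$
Let $Z=(I+\Gamma\mathbf A)^{-1}\eta(\xi)=J^\xi\eta(\xi)$. Then $\dot X=Z-\mathbf S\mathbf BZ$ and $\mathbf BZ=\int k_{y,\eta(y)}\,\mu(dy)$. This gives (2.3) for $\mu$-a.e. $y$, and both sides are continuous in $y$.

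(c) The first bound follows from (2.3), since $\|k_{x,e}\|\le1$ and $\mathbf S\le s$. It extends to all $y$ by continuity in $\mu$.

The integral is the trace of the integral operator with kernel $\hat B$ on $L^2(\mu;\mathbb R^d)$, a space of dimension at most $Nd$. This operator is the Hessian of $\mathcal V_\varepsilon$ minus multiplication by $\hat A$. Both lie between $0$ and $1/s$, by (2.4) with $T=\mathbf H$ and by (a). ∎

We shall also use the variational formula
$$\langle k,\mathbf Sk\rangle=\sup\big\{2\langle k,\zeta\rangle-Q_X(\zeta)-\|\alpha\|^2:\ \alpha\in\mathbb H,\ \zeta=\Gamma^{1/2}\alpha\big\}.\tag{2.5}$$
Here $\|\alpha\|^2\ge\|\zeta\|^2/s$, with equality when $\alpha$ is $\mathcal F_t$-measurable.

### 2.2 Proof of Theorem 1.3

**Step 1: (ii) implies (i).** Apply (D) with $y=\tilde X^x$ and $v=\tilde J^xe$. Jensen's inequality and Lemma 2.2(a) give
$$\langle k_{x,e},\zeta\rangle^2\le\Lambda\big(Q_X(\zeta)+\|\zeta\|^2/s\big).$$
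By (2.5), $\langle k_{x,e},\mathbf Sk_{x,e}\rangle\le\Lambda$. The Cauchy–Schwarz inequality in (2.3), and continuity in $\mu$, now give $|\hat B|\le1+\Lambda$.

**Step 2: (i) implies displacement convexity.** Lift $G$ to $L^2$, and for $s>0$ put
$$G_s(\xi)=\inf_Y\Big\{G(Y)+\frac{\|Y-\xi\|^2}{2s}\Big\}.$$
Then $\mathcal V_\varepsilon(1-\varepsilon s,\mathcal L(\xi))\to G_s(\xi)$ as $\varepsilon\to0$. Indeed, a displacement $Y-\xi=\int\theta$ costs at least $\|Y-\xi\|^2/(2s)$, with equality for controls constant in time. The noise has norm $\sqrt{d\varepsilon s}$, and $G$ is bounded below and Lipschitz on bounded sets.

By (i), the second differences of $G_s$ with increment $h$ are $O(\|h\|^2)$. Let $g=G+\|\cdot\|^2/(2s)$. Its Legendre transform is $g^*(p)=\frac s2\|p\|^2-G_s(sp)$, which has the same property.

We conclude by a classical duality argument [1]. Fix $Y$ and $p\in\partial g^{**}(Y)$. Choose $Y_j$ with $\langle p,Y_j\rangle-g(Y_j)\to g^*(p)$. Since $Y\in\partial g^*(p)$, we have, uniformly in $h$,
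$$C\|h\|^2\ge g^*(p+h)+g^*(p-h)-2g^*(p)\ge\langle h,Y_j-Y\rangle-o(1).$$
Hence $Y_j\to Y$, and continuity of $g$ gives $g(Y)=g^{**}(Y)$. So $g$ is convex for every $s$, and $G$ is displacement convex.

**Step 3: (i) implies (D).** Let $|\hat B|\le M$ for all $\varepsilon$ and $t$. Take $\mathcal F_0$-measurable $Y\sim\nu_0$ and $\zeta$, and a point $y\in\operatorname{supp}\nu_0$. Let $v$ be a unit eigenvector of $A_{\nu_0}(y)$, with eigenvalue $a\ge0$. Fix $s>0$ and set
$$t=1-\varepsilon s,\qquad\xi=Y+s\,\partial_\mu G(\nu_0)(Y),\qquad x=y+s\,\partial_\mu G(\nu_0)(y)\in\operatorname{supp}\mathcal L(\xi).$$
By (2.1), $(I+\Gamma T)(X-Y)=W_1-W_t$, where $0\le T\le2$ is the Hessian of $G$ averaged over the segment $[Y,X]$. So (2.2) gives $X\to Y$ in $\mathbb H$ as $\varepsilon\to0$. In the same way, $X^x\to y$ and $J^xv\to v/(1+sa)$.

Formula (2.3) on the diagonal gives $\langle k_{x,v},\mathbf Sk_{x,v}\rangle\le M+1$. Test (2.5) with multiples of $\zeta$ and let $\varepsilon\to0$. We obtain
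$$\big(\mathbb E\langle v,B_{\nu_0}(y,Y)\zeta\rangle\big)^2\le(M+1)(1+sa)^2\big(Q_Y(\zeta)+\|\zeta\|^2/s\big).$$
Take $s=1/a$, or let $s\to\infty$ if $a=0$. Expanding a general $v$ in eigenvectors gives (D) with $\Lambda=4d(M+1)$.

If $y\notin\operatorname{supp}\nu_0$, replace $Y$ by $y$ on an event of small probability and pass to the limit. ∎

### 2.3 When condition (D) holds

**Proposition 2.3.** *Let $G$ satisfy Assumption 1.1. Then $G$ is displacement convex and satisfies (D) in each of the following cases.*

*(a) $G$ is displacement convex and coercive. One may take $\Lambda=1/\kappa$.*

*(b) $G$ satisfies averaged convexity. One may take $\Lambda=1$.*

*(c) $G$ is displacement convex, and $A_\mu$, $B_\mu$ are Lipschitz in $\mu$ for the total variation distance, uniformly in the spatial variables.*

Case (c) contains every displacement convex energy $\int W\,d\mu^{\otimes k}$ with $\nabla^2W$ bounded.

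*Proof.* Case (a) is immediate from $|B|\le1$. For the other two cases, let $|v|=1$ and $a=\langle v,A_\mu(y)v\rangle$. Let $\Omega_m$ be an event of probability $m$ independent of $(X,\zeta)$.

(b) Apply averaged convexity to the pair equal to $(y,v/m)$ on $\Omega_m$ and to $(X,-\sigma B_\mu(X,y)v)$ elsewhere. Letting $\sigma\downarrow0$ and then $m\downarrow0$ gives
$$\int|B_\mu(x,y)v|\,\mu(dx)\le\langle v,A_\mu(y)v\rangle.\tag{2.6}$$
With $\hat\zeta=1_{\zeta\ne0}\,\zeta/|\zeta|$, we have
$$|\langle\zeta,B_\mu(X,\tilde X)\tilde\zeta\rangle|\le\tfrac12|\zeta|^2\,|B_\mu(\tilde X,X)\hat\zeta|+\tfrac12|\tilde\zeta|^2\,|B_\mu(X,\tilde X)\hat{\tilde\zeta}|.$$
So (2.6) implies $Q_X\ge0$. It also implies $\int|B_\mu(x,y)v|^2\mu(dx)\le a$, which gives (D).

(c) Let $\|\zeta\|=1$, $Q=Q_X(\zeta)\le2$ and $b=\mathbb E\langle v,B_\mu(y,X)\zeta\rangle$. Apply displacement convexity to the pair equal to $(y,\lambda v)$ on $\Omega_m$ and to $(X,\zeta)$ elsewhere. The coefficients $A$ and $B$ change by $O(m)$, so
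$$0\le(Q+Cm)+2m\lambda b+m\lambda^2(a+Cm)\qquad\text{for all }\lambda\in\mathbb R.$$
Hence $b^2\le(Q+Cm)(a+Cm)/m$. Take $m=(Q+a)/6$, or let $m\downarrow0$ if $Q+a=0$. This gives $b^2\le(6+C)^2(Q+a)/6$. ∎

## 3 Particle error for arbitrary initial configurations

### 3.1 Proof of Theorem 1.1(i)

The bound on $L_\varepsilon$ follows from Lemma 2.2(c). The comparison argument behind (1.2), given in [19, Appendix B], yields
$$|e^N_\varepsilon(t,\mathbf x)|\le\frac1{2N}\int_t^1\sup_{\mathbf y}\Big|\int\operatorname{Tr}\partial^2_{\mu\mu}\mathcal V_\varepsilon(r,\mu^N_{\mathbf y})(z,z)\,\mu^N_{\mathbf y}(dz)\Big|\,dr.$$
By Lemma 2.2(c), the right-hand side is at most
$$\frac{d\varepsilon}{2N}\int_0^{1/\varepsilon}\min\Big(1+s,\frac Ns\Big)ds\le d\varepsilon\int_0^{1/\varepsilon}\frac{1+s}{N+s^2}\,ds\le5d\varepsilon\int_0^{1/\varepsilon}\frac{s\,ds}{N+s^2}.$$
The last step uses $\varepsilon\le1$ and $\int_0^1\frac{ds}{N+s^2}\le4\int_0^1\frac{s\,ds}{N+s^2}$. Evaluating the integral proves the claim. ∎

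### 3.2 An extension lemma

Both lower bounds prescribe a quadratic functional near one measure. The next lemma extends it to all of $\mathcal P_2(\mathbb R^d)$ while keeping control of convexity.

**Lemma 3.1.** *Let $\phi_1,\dots,\phi_n\in C_c^\infty(\mathbb R^d)$ have disjoint supports with union $E$, and let $|\nabla\phi_i|\le1$. Put*
$$u_i(\mu)=\int\phi_i\,d\mu,\qquad p_i(\mu)=\int|\nabla\phi_i|^2d\mu.$$
*Suppose that $u(\nu)=0$ and $0<p_i(\nu)\le1/n$ for all $i$. Let $R$ be a symmetric matrix with $|R_{ij}|\le1/2$, and let $\delta>0$ be such that $\delta I+R/n$ is positive definite. Then there is $\Psi\in C_c^\infty(\mathbb R^{2n})$ such that $\Theta=\Psi(u,p)$ has the following properties.*

*(a) $\Theta=\frac12u^\top Ru$ in a weak neighborhood of $\nu$.*

*(b) $|A^\Theta|\le\frac14$, $\ |B^\Theta|\le1$, and $Q^\Theta_X(\zeta)\ge-\delta\,\mathbb E[|\zeta|^21_E(X)]$ for all $X,\zeta$.*

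*(c) $\Theta(\mu)=0$ whenever $\mu(E)\le\frac12\sum_ip_i(\nu)$.*

*Proof.* Choose $\eta>0$ and $\delta'\in(0,\delta)$ with $\delta'I+(\frac1n+\eta)R\ge0$ and $n\eta\le\frac12\sum_ip_i(\nu)$. Let $\omega:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ near $p(\nu)$, and supported in $\{\max_i|p_i-p_i(\nu)|<\eta\}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $r>0$, set
$$\chi_r(u)=\chi\Big(\frac{\ln|u|}{\ln r}\Big),\qquad\Psi(u,p)=\frac12u^\top Ru\;\chi_r(u)\,\omega(p).$$
Property (a) is clear, and (c) follows from $\mu(E)\ge\sum_ip_i(\mu)$.

The function $\chi_r$ vanishes for $|u|\ge r$, and $|u||\nabla\chi_r|+|u|^2|\nabla^2\chi_r|\le C/|\ln r|$. So, as $r\to0$, uniformly in all variables,
$$A^\Theta(x)=o(1)1_E(x),\qquad B^\Theta(x,y)=\chi_r\,\omega\sum_{i,j}R_{ij}\nabla\phi_i(x)\otimes\nabla\phi_j(y)+o(1)1_E(x)1_E(y).$$
The sum has norm at most $1/2$, since the supports are disjoint.

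Put $z_i=\mathbb E\langle\nabla\phi_i(X),\zeta\rangle$. Where $\omega\ne0$, the Cauchy–Schwarz inequality gives $|z|^2\le(\frac1n+\eta)\mathbb E[|\zeta|^21_E(X)]$. Therefore $z^\top Rz\ge-\delta'\,\mathbb E[|\zeta|^21_E(X)]$, and (b) holds for small $r$. ∎

### 3.3 Proof of Theorem 1.1(ii)

It suffices to treat $d=1$. In higher dimensions, apply the same functional to the first marginal. Below, $\gamma$ is the standard Gaussian measure and $H$ is relative entropy.

**Step 1: one block.** Fix $N$. The matrix $\big(\sin\frac{\pi ij}{N+1}\big)_{i,j\le N}$ is symmetric, and its square is $\frac{N+1}2I$. Let $R$ be $\pm\frac14$ times this matrix. The eigenvalues of $R/N$ are $\pm\lambda$, where
$$\lambda=\frac1{4N}\sqrt{\frac{N+1}2}\in\Big[\frac1{\sqrt{32N}},\frac14\Big].$$
Choose the sign so that at least half of the eigenvalues are negative.

Take $\phi\in C_c^\infty(-\frac12,\frac12)$ with $\phi(x)=x$ near $0$ and $|\phi'|\le1$. For $\delta\in(\lambda,\frac12]$, apply Lemma 3.1 with $n=N$, $\phi_i=\phi(\cdot-i)$ and $\nu=\frac1N\sum_{i=1}^N\delta_i$.

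Add to $\Theta$ the term $\int V_0\,d\mu$, where $V_0$ is smooth and vanishes on $(-\infty,-1]$. We require $0\le V_0''\le\delta$, with $V_0''=\delta$ on $[0,N+1]$ and $V_0''=0$ outside $[-1,N+2]$. The resulting *block* belongs to $\mathscr G_1$.

**Step 2: assembling the blocks.** We dilate a block by evaluating it at the image of $\mu$ under $x\mapsto(x-c)/\rho$ and multiplying by $\rho^2$. This multiplies the derivatives of order $m$ by $\rho^{2-m}$.

List the pairs $(N,\delta)$ with $\delta$ rational, repeating each infinitely often. Dilate the $j$-th block by $\rho_j\ge j$, so large that its derivatives of orders $3,\dots,j$ are bounded by $1$. Choose $c_j$ so that the intervals $c_j+\rho_j[-1,N+2]$ are disjoint and lie in $(1,\infty)$. Let
$$G_*(\mu)=\int V\,d\mu+\sum_j\Theta_j(\mu)$$
be the sum of the dilated blocks.

By Lemma 3.1(c), $\Theta_j(\mu)=0$ unless the $j$-th interval has mass greater than $1/2$. So the sum is locally finite. Derivatives of order at least two of different blocks have disjoint supports, and hence $G_*\in\mathscr G_1$. The Dirac mass at $0$ is a critical point, and therefore a minimizer.

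**Step 3: the two values near a block.** Fix $N,\delta,\varepsilon$, and let $\rho\to\infty$ along the blocks with these $N$ and $\delta$. Put
$$a_i=c+\rho i,\qquad g_i=V'(a_i),\qquad x_i=a_i+g_i/\varepsilon.$$
For real random variables $Y_1,\dots,Y_N$, define
$$D(\mathbf Y)=NG_*\Big(\frac1N\sum_i\mathcal L(a_i+Y_i)\Big)-NG_*(\mu^N_{\mathbf a})-\sum_ig_i\,\mathbb EY_i.$$
Since $\partial_\mu G_*(\mu^N_{\mathbf a})(a_i)=g_i$, we have $0\le D(\mathbf Y)\le\sum_i\mathbb EY_i^2$.

The least control energy needed to reach a given law from $x_i$ is its entropy relative to $\mathcal N(x_i,1)$. Shifting these Gaussians to the points $a_i$ gives, with the same constant $c_0$ in both formulas,
$$v^N_\varepsilon(0,\mathbf x)=c_0-\varepsilon\ln\int e^{-D(\mathbf y)/\varepsilon}\gamma^{\otimes N}(d\mathbf y),$$
$$N\mathcal V_\varepsilon(0,\mu^N_{\mathbf x})=c_0+\inf_{\mathbf Y}\Big\{D(\mathbf Y)+\varepsilon\sum_iH(\mathcal L(Y_i)|\gamma)\Big\}.$$

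For fixed $\mathbf y$ and large $\rho$, we have $D(\mathbf y)=\frac12\mathbf y^\top(\delta I+R/N)\mathbf y$. By Fatou's lemma,
$$\limsup\,(v^N_\varepsilon-c_0)\le\frac\varepsilon2\ln\det\Big(I+\frac{\delta I+R/N}\varepsilon\Big).\tag{3.1}$$

Near-minimizers $\mathbf Y$ have bounded entropies, and hence bounded second moments. So for large $\rho$ the undilated measure lies in the neighborhood of Lemma 3.1(a). Put $m_i=\mathbb EY_i$. From $|\rho\phi(j-i+y/\rho)-y1_{i=j}|\le Cy^2/\rho$ we get
$$D(\mathbf Y)\ge\frac\delta2\sum_i\mathbb E[Y_i^21_{|Y_i|\le\rho}]+\frac1{2N}\mathbf m^\top R\mathbf m-O(1/\rho).$$

Pass to a weakly convergent subsequence. The means converge, and the remaining terms are lower semicontinuous. In the limiting problem the means contribute $\frac12\mathbf m^\top((\delta+\varepsilon)I+R/N)\mathbf m\ge0$, and the centered variables decouple. Thus
$$\liminf\,(N\mathcal V_\varepsilon-c_0)\ge N\inf_Y\Big\{\frac\delta2\mathbb EY^2+\varepsilon H(\mathcal L(Y)|\gamma)\Big\}=\frac{N\varepsilon}2\ln\Big(1+\frac\delta\varepsilon\Big).\tag{3.2}$$

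**Step 4: conclusion.** Subtracting (3.1) from (3.2) gives
$$\sup_{\mathbf x}e^N_\varepsilon(0,\mathbf x)\ge-\frac\varepsilon{2N}\ln\det\Big(I+\frac R{N(\varepsilon+\delta)}\Big)\ge-\frac\varepsilon4\ln\Big(1-\frac{\lambda^2}{(\varepsilon+\delta)^2}\Big).$$
Let $\delta\downarrow\lambda$ and put $q=\lambda/\varepsilon$. The right-hand side tends to $\frac\varepsilon4\ln\frac{(1+q)^2}{1+2q}$.

The derivative in $q$ of this logarithm is $\frac{2q}{(1+q)(1+2q)}\ge\frac q{1+32q^2}$. So the logarithm is at least $\frac1{64}\ln(1+32q^2)$, and $32q^2\ge1/(N\varepsilon^2)$. This proves the error bound. The bound on $L_\varepsilon$ follows from (1.2) on letting $N\to\infty$. ∎

## 4 Particle error for a common starting point

### 4.1 The coefficient of $1/N$

By translation, take $x_0=0$. Then $\mathcal V_\varepsilon(0,\delta_0)=\min_\mu\{G(\mu)+\varepsilon H(\mu|\gamma)\}$. For $G\in\mathscr G_d$, Proposition 2.1 and the Cole–Hopf formula show that the minimizer is the unique solution of
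$$\nu(dx)=e^{-\psi(x)}dx,\qquad\psi=\frac f\varepsilon+\frac{|x|^2}2+\text{const},\qquad f=\frac{\delta G}{\delta\mu}(\nu).\tag{4.1}$$
In particular, $\nabla^2\psi=I+A_\nu/\varepsilon$.

Let $F(x,y)$ be the second linear functional derivative of $G$ at $\nu$, centered under $\nu$ in each variable. Then $\nabla_x\nabla_yF=B_\nu$. We regard $F$ as a Hilbert–Schmidt operator on $L^2_0(\nu)$, the square-integrable functions of mean zero. Put $\varphi(z)=z-\ln(1+z)\ge0$.

**Lemma 4.1.** *Let $z_j$ be the eigenvalues of $F/\varepsilon$. Then $z_j>-1$, the limit $\mathcal E_\varepsilon(G)$ exists, and*
$$\mathcal E_\varepsilon(G)=-\frac12\int F(x,x)\,\nu(dx)+\frac\varepsilon2\sum_j\varphi(z_j).\tag{4.2}$$

The proof is in Appendix A.

### 4.2 Proof of Theorem 1.2(iii)

Let $\nu=\mathcal N(0,I/2)$, $m=\lfloor\varepsilon^{-2/(d+2)}\rfloor$ and $n=m^d$. Divide $[0,1]^d$ into $n$ equal cubes. Inside the $i$-th cube, choose a smooth weighted difference $\phi_i$ of two bumps such that
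$$|\nabla\phi_i|\le1,\qquad\int\phi_i\,d\nu=0,\qquad\int\phi_i^2\,d\nu=\sigma^2:=c\,m^{-d-2},$$
with $c=c(d)>0$. Then $\sigma^2\ge c\varepsilon^2$. Also $p_i(\nu)\le1/n$, because the density of $\nu$ is at most $1$.

Choose a prime $q\in[n\varepsilon/2,n\varepsilon]$. Since $d\ge7$, we have $2q^2\le n\le q^3$ for small $\varepsilon$. Following [11], take $n$ distinct polynomials $P_i$ of degree at most two over $\mathbb F_q$, and put
$$M_{ij}=\#\{z\in\mathbb F_q:P_i(z)=P_j(z)\},\qquad R=\tfrac14(M-qI).$$
The matrix $M$ is the Gram matrix of the indicator functions of the graphs of the $P_i$. So $M\ge0$ and $\operatorname{rank}M\le q^2$. Hence $R$ has zero diagonal and entries in $[0,\frac12]$, and $\varepsilon I+R/n\ge\frac34\varepsilon I$.

Apply Lemma 3.1 with $\delta=\varepsilon$, and let
$$G(\mu)=\frac\varepsilon2\int|x|^2d\mu+\Theta(\mu).$$
Then $G\in\mathscr G_d$, the measure $\nu$ solves (4.1), and $F(x,y)=\sum R_{ij}\phi_i(x)\phi_j(y)$. The first term of (4.2) is $-\frac12\sigma^2\operatorname{Tr}R=0$.

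The smallest $n-q^2$ eigenvalues of $R$ equal $-q/4$. Since the trace is zero, the other $q^2$ eigenvalues have mean
$$\frac{n-q^2}{4q}\ge\frac n{8q}\ge\frac1{8\varepsilon}.$$
The corresponding $z_j$ therefore have mean at least $\sigma^2/(8\varepsilon^2)\ge c/8$. By Jensen's inequality,
$$\mathcal E_\varepsilon(G)\ge\frac\varepsilon2\,q^2\varphi(c/8)\ge c'\varepsilon^3n^2\ge c_d\,\varepsilon^{-\frac{d-6}{d+2}}.\qquad∎$$

### 4.3 Proof of Theorem 1.2(i) and (ii)

Adding a coordinate on which $G$ does not depend leaves $\mathcal E_\varepsilon(G)$ unchanged. So we may assume $d\ge5$. Theorem 1.1(i) gives $|\mathcal E_\varepsilon(G)|\le5d/(2\varepsilon)$, so we may also assume that $\varepsilon$ is small. Put
$$\mathsf Z=F/\varepsilon,\qquad\ell=\varepsilon^{2/(d+2)},\qquad\mathsf L=\ln(1/\varepsilon).$$
We write $\lesssim$ for an inequality up to a factor $C\mathsf L^C$, where $C$ depends only on $d$.

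The plan is to split $L^2_0(\nu)$ at a scale comparable to $\ell$. Convexity controls the coarse part, and the bound $|B|\le1$ controls the fine part.

**Step 1: a lower bound on $\mathsf Z$.** For $g\in L^2_0(\nu)$ and $\zeta\in L^2(\nu;\mathbb R^d)$, write $g=\nabla^*\zeta$ if $\int gh\,d\nu=\int\zeta\cdot\nabla h\,d\nu$ for all Lipschitz $h\in C^1$. In that case, integration by parts and displacement convexity give
$$\langle g,Fg\rangle=\iint\langle\zeta(x),B_\nu(x,y)\zeta(y)\rangle\,d\nu\,d\nu\ge-\int\langle\zeta,A_\nu\zeta\rangle\,d\nu.$$
Define a nonnegative quadratic form by
$$\langle g,\mathsf Dg\rangle=\inf\Big\{\frac1\varepsilon\int\langle\zeta,A_\nu\zeta\rangle\,d\nu:\ \nabla^*\zeta=g\Big\}.$$

The Brascamp–Lieb inequality [4] states that $\operatorname{Var}_\nu h\le\int\langle\nabla h,(\nabla^2\psi)^{-1}\nabla h\rangle\,d\nu$. By the Riesz representation theorem, every $g\in L^2_0(\nu)$ is therefore of the form $\nabla^*\zeta$ with $\int\langle\zeta,\nabla^2\psi\,\zeta\rangle\,d\nu\le\|g\|^2$. Since $A_\nu/\varepsilon\le\nabla^2\psi/(1+\varepsilon)$, we obtain
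$$\mathsf Z\ge-\mathsf D,\qquad0\le\mathsf D\le\frac1{1+\varepsilon},\qquad\langle\nabla^*\zeta,\mathsf D\nabla^*\zeta\rangle\le\int\langle\zeta,\nabla^2\psi\,\zeta\rangle\,d\nu.\tag{4.3}$$

Now change variables affinely so that $\nu$ has mean zero and covariance $I$. The statements (4.3) are invariant under this change. The bound $|\nabla_x\nabla_yF|\le1$ persists, because the original covariance is at most $I$. Centering then gives
$$|F(x,y)|\le(|x|+\sqrt d)(|y|+\sqrt d).\tag{4.4}$$
An isotropic log-concave density satisfies $e^{-\psi(x)}\le C_de^{-c_d|x|}$; see [15, Theorem 2].

**Step 2: an adapted partition.** The convex set $U=\{\psi\le\mathsf L\}$ lies in a cube of side $C\mathsf L$. Let $U_w$ be the convex set of points at distance at least $w$ from $U^c$. Then
$$\int_{U^c}(1+|x|^2)\,d\nu\lesssim\varepsilon,\qquad\nu(U\setminus U_w)\lesssim w,\qquad\sup_{U_w}|\nabla\psi|\le\frac{2\mathsf L}w,\qquad\int_{U_w}\Delta\psi\,dx\lesssim\frac1w.\tag{4.5}$$
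The first estimate follows from the density bound. The second also uses that $U$ has surface area at most $C\mathsf L^{d-1}$. The third follows from convexity and $-C\le\psi\le\mathsf L$ on $U$. The fourth follows from the third by integrating $\partial_{ii}\psi$ along coordinate lines.

Cover $U$ by a box made of $\lesssim\ell^{-2d/3}$ cubes of side $\ell^{2/3}$, and treat the exterior of the box as one more cell. Recursively split a cube $K$ of side $r$ into its $2^d$ children whenever
$$r>\ell\qquad\text{and}\qquad K\subset U_{w(r)},\quad\text{where }w(r)=\mathsf L\ell^2/r^2.$$
At most $C\mathsf L$ side lengths occur, and each satisfies $r\le w(r)/\mathsf L$.

Let $\Pi$ be conditional expectation on the final partition, acting on $L^2_0(\nu)$. Subscripts $11$ and $22$ denote compressions to the ranges of $\Pi$ and $I-\Pi$.

**Step 3: the fine part.** Let $\varrho(x)$ be the mean distance from $x$ to a point drawn from $\nu$ conditioned on the cell of $x$. The kernel of $F_{22}$ is an average of mixed second differences of $F$. It is therefore bounded by $\varrho(x)\varrho(y)$, and $\|F_{22}\|_{\rm HS}\le\int\varrho^2d\nu$.

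The exterior cell contributes $\lesssim\varepsilon\le\ell^2$ to this integral. Cubes of side at most $\ell$ contribute at most $d\ell^2$. The unsplit cubes of side $r>\ell$ lie outside $U_{w(r)+2\sqrt d\,r}$, so by (4.5) they contribute $\lesssim r^2(w(r)+\varepsilon)\lesssim\ell^2$. Summing over $r$ gives
$$\|F_{22}\|_{\rm HS}\lesssim\ell^2.\tag{4.6}$$

**Step 4: the coarse part.** The range of $\Pi$ has an orthonormal basis of the following form. There are $\lesssim\ell^{-2d/3}$ functions constant on the initial cells. For each split cube $K$, there are $2^d-1$ mean-zero functions supported in $K$ and constant on its children. For functions of the first kind we use $\mathsf D\le1$.

Let $h$ be of the second kind, with $K$ of side $r$. By (4.5), $\psi$ oscillates by at most $2\sqrt d$ on $K$. So the density is comparable to $\nu(K)r^{-d}$ there, and $|h|\le C\nu(K)^{-1/2}$.

Integrating one coordinate at a time, we solve $-\operatorname{div}j=he^{-\psi}$ in $\mathbb R^d$ with $j$ supported in $K$ and $|j|\le Cr\sup|he^{-\psi}|$. Then $h=\nabla^*\zeta$ for $\zeta=e^\psi j$, and $|\zeta|\le Cr\,\nu(K)^{-1/2}$. By (4.3),
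$$\langle h,\mathsf Dh\rangle\le Cr^{2-d}\int_K\Delta\psi\,dx.$$
By (4.5), all split cubes of side $r$ together contribute $\lesssim r^{2-d}/w(r)\le r^{4-d}\ell^{-2}\le\ell^{2-d}$. Hence
$$\operatorname{Tr}\mathsf D_{11}\lesssim\ell^{-2d/3}+\ell^{2-d}.\tag{4.7}$$

**Step 5: combining the two parts.** Fix $\beta\in(0,1)$. Put $\eta=\varepsilon^{\beta/2}\le\frac12$ and $\mathsf Y=(1-\eta)\mathsf Z$. The Schur complement formula for determinants gives
$$\operatorname{Tr}\varphi(\mathsf Y)=\operatorname{Tr}\mathsf Y_{11}+\operatorname{Tr}\varphi(\mathsf Y_{22})+\ln\det\big[(I+\mathsf Y)^{-1}\big]_{11}.$$
It extends from matrices to Hilbert–Schmidt operators by continuity. We bound the three terms in turn.

- By (4.4) and Jensen's inequality, $|\operatorname{Tr}F_{11}|\le4d$.
- Since $\varphi(z)\le z^2/(1+z)$, the second term is at most $\|\mathsf Z_{22}\|_{\rm HS}^2/\eta$.
- By (4.3), $(I+\mathsf Y)^{-1}\le(I-(1-\eta)\mathsf D)^{-1}\le I+\mathsf D/\eta$. So the third term is at most $\operatorname{Tr}\mathsf D_{11}/\eta$.

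Next, we claim that
$$\varphi(z)\le C_\beta\,\varphi((1-\eta)z)\qquad\text{for }z\ge-1/(1+\varepsilon).$$
For $z\ge-\frac12$, this follows from $\varphi(z)\asymp\min(z^2,|z|)$. For $z<-\frac12$, we have $1+z\ge\varepsilon/2$, and hence $1+(1-\eta)z\le3(1+z)^{\beta/2}$. The claim follows by taking logarithms, since $\varphi((1-\eta)z)$ is bounded away from zero in this range.

Insert these estimates, together with (4.4), (4.6) and (4.7), into (4.2). We obtain
$$|\mathcal E_\varepsilon(G)|\le C_{d,\beta}\Big[1+\varepsilon^{-\beta}\Big(\frac{\ell^4}\varepsilon+\varepsilon\ell^{2-d}+\varepsilon\ell^{-2d/3}\Big)\Big].$$
The first two terms in parentheses equal $\varepsilon^{(6-d)/(d+2)}$. For $d\ge6$ the third is no larger, which proves (ii). For $d=5$ the third equals $\varepsilon^{1/21}$, and taking $\beta=1/21$ proves (i). ∎

## 5 Conclusion

For smooth objectives that are bounded below, the $\varepsilon$-uniform estimates of [19] extend exactly to the displacement convex functionals satisfying (D). Without (D), the particles can gain by correlating their fluctuations. The worst-case gain over $\mathscr G_d$ has order $\varepsilon\ln(1+1/(N\varepsilon^2))$. From a common starting point, the worst-case coefficient of $1/N$ is bounded for $d\le5$ and grows as a power of $1/\varepsilon$ for $d\ge7$.

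We have not decided whether $\mathcal E_6^*$ is bounded. Theorem 1.2 also takes the limit $N\to\infty$ first, and we have not proved its upper bounds uniformly in $N$.

## Appendix A. Proof of Lemma 4.1

Put $\Theta(\mu)=G(\mu)-G(\nu)-\int f\,d(\mu-\nu)$. Let $\mu^N$ be the empirical measure of $N$ independent samples from $\nu$. Changing the reference measure from $\gamma$ to $\nu$ and using (4.1), we find
$$Ne^N_\varepsilon(0,\mathbf x^0)=\varepsilon\ln\mathbb E\,e^{-N\Theta(\mu^N)/\varepsilon}.\tag{A.1}$$

**Step 1: convergence in law.** For a signed measure $\sigma$ of mass zero, let $\|\sigma\|_*$ be the supremum of $\int h\,d\sigma$ over smooth $h$ with $|\nabla^jh|\le1$ for $1\le j\le d$. Take a smooth partition of unity subordinate to cubes $K_k$ of side $2$ centered at $k\in\mathbb Z^d$. The embedding $H^d\subset C_b$ gives
$$\mathbb E\|\mu^N-\nu\|_*\le CN^{-1/2}\sum_k(1+|k|)\sqrt{\nu(K_k)}=O(N^{-1/2}).$$
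By Assumption 1.1, the third linear derivative of $G$ in the direction $\sigma$ is at most $C\|\sigma\|_*^3$. So Taylor's formula gives
$$N\Theta(\mu^N)-\frac N2\iint F\,d\mu^Nd\mu^N\to0\quad\text{in probability}.$$
The limit theorem for degenerate $V$-statistics [20, Section 6.4] now shows that $N\Theta(\mu^N)$ converges in law to
$$\frac12\int F(x,x)\,\nu(dx)+\frac\varepsilon2\sum_jz_j(Z_j^2-1),$$
where the $Z_j$ are independent standard Gaussian variables.

**Step 2: uniform integrability.** Let $c=\varepsilon/2$ and
$$G'(\mu)=(1+c)G(\mu)+\int\Big(\frac\varepsilon4|x|^2-cf\Big)d\mu.$$
This functional is displacement convex, since $\nabla^2f\le I$. With the reference measure $\mathcal N(0,2I)$ in place of $\gamma$, the same $\nu$ solves the first-order condition for $G'$. The corresponding remainder is $(1+c)\Theta$.

Rescale space by $\sqrt2$, and divide $G'$ and $\varepsilon$ by a constant. Then (A.1) and Theorem 1.1(i), applied to $G'$, give
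$$\sup_N\mathbb E\,e^{-(1+c)N\Theta(\mu^N)/\varepsilon}<\infty.$$
So the expectations in (A.1) converge to the expectation under the limit law. That expectation is finite, which forces $z_j>-1$. Finally, $\mathbb E\,e^{-z(Z^2-1)/2}=e^{\varphi(z)/2}$ gives (4.2). ∎
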